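# Nearly Tight Limits on Maximin Share Guarantees under Cost-Sensitive Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of indivisible goods to $n$ agents with additive valuations when each good may be shared, at a cost, by up to $k$ agents. Salavcova, Černý and Biswas guarantee exact maximin shares (MMS) when the maximum sharing cost $C$ satisfies $(1-C)(k-1)\ge1$, for $n\ge k$. Under equal-share costs, they guarantee a $1/(2k)$ fraction of the stronger sharing maximin share (SMMS). We show how far these results can be improved. (1) For every sufficiently large $k$, we construct an instance with $k+1$ agents and a flat sharing cost showing that $k-1$ cannot be replaced by $k-\varepsilon/\log k$, where $\varepsilon>0$ is an absolute constant. (2) Under equal-share costs, the optimal SMMS guarantee over all $n$ is $1-\Theta(1/k)$: for $k\ge17$ it lies between $k/(k+2)$ and $(k+1)/(k+2)$. (3) For $n\ge18$ and $5n/6+1\le k<n$, the optimal equal-share SMMS guarantee is exactly $n/(n+1)$. Our SMMS counterexamples have three goods, and our SMMS guarantees are achieved in polynomial time.

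## 1 Introduction

An agent's *maximin share* is the value she can secure by dividing the goods into $n$ bundles and taking the worst one [4]. An allocation that gives every agent this value need not exist [10, 14]. Salavcova, Černý and Biswas [16] proposed to repair this by letting up to $k$ agents use the same good, each losing part of its value.

Their work gives two quantitative guarantees that are the subject of this paper. First, their Shared Bag-Filling Algorithm achieves exact MMS if every user of a shared good keeps at least a $1/(k-1)$ fraction of its value. Sharing among $k$ agents already preserves total value at the fraction $1/k$, so the algorithm needs sharing to create a surplus. They ask for the true boundary in terms of $k$ and $C$. Second, they introduce the *sharing maximin share*, in which the dividing agent may also share goods. When users split the value of a good equally, they guarantee a $1/(2k)$ fraction of it, which tends to zero as more sharing is allowed. We therefore ask:

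> *How much surplus must sharing create to restore maximin shares, and how much of the sharing maximin share can be guaranteed when it creates none?*

Our contributions are as follows.

1. In Section 5, we show that the surplus required in [16] is optimal up to a factor $O(\log k)$. For all sufficiently large $k$, exact MMS can fail for $k+1$ agents when every user of a shared good keeps a $1/(k-\varepsilon/\log k)$ fraction of its value (Theorem 1).

2. In Section 6, we construct equal-share instances with three goods in which some agent must receive at most $n/(n+1)$ of her SMMS. They exist whenever $n\ge18$ and $5n/6+1\le k<n$ (Theorem 2).

3. In Section 7, we give a polynomial-time algorithm for equal-share costs. It guarantees $k/(k+2)$ of the SMMS for every $n$, and $n/(n+1)$ when $n\le\lceil3k/2\rceil$ (Theorem 3). Thus Theorem 2 is exactly tight, and for $k\ge17$ the worst-case loss over all $n$ is determined within a factor of two.

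## 2 Related Work

Cost-free sharing between two agents suffices for exact MMS [1, 3]. The closest work on positive costs, after [16], is by Wong, Luan and Biswas [17]. They prove that a cost of $1/3$ is tolerable for $k=2$, and that exact MMS can fail under equal-share costs when $n\ge(k+1)^2$. The latter result rules out a guarantee at $C=1-1/k$, but gives no explicit margin below that value. For equal-share SMMS, we know of no stated improvement on the $1/(2k)$ guarantee, which [16] derives from results on cardinality constraints [13]. The SMMS counterexample of [16] is for cost-free sharing.

Without sharing, the optimal MMS ratio tends to one as $n$ grows [8]. Following [14, 10, 7], Feige and Grinberg [9] proved a loss of $\Omega(1/\log n)$ for both goods and chores. Our Section 5 uses their doubling construction, which we rewrite on a tree, together with the technique of perturbing a common base valuation [14, 10]. Their instance does not itself resist sharing. With $k=n-1$ and $C=1-1/k$, one agent can take a suitable bundle while the others share the rest. Our task is to exclude every such mixture of exclusive and shared goods. We also use the correspondence between chores and goods with $n-1$ copies [11].

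Section 7 combines bag filling [12], including its use for groups of agents [15], with a version of the truncated proportional share of Babaioff, Ezra and Feige [2].

## 3 Preliminaries

Let $N$ be a set of $n$ agents and $M$ a set of goods. Agent $i$ has a non-negative additive valuation $v_i$. Her maximin share is
$$\mathrm{MMS}_i=\max_{(P_1,\dots,P_n)}\ \min_j v_i(P_j),$$
where the maximum ranges over partitions of $M$ into $n$ bundles. All logarithms are to base two.

## 4 Problem Formulation

We use the model of [16]. A *$k$-sharing allocation* is a tuple $A=(A_1,\dots,A_n)$ of subsets of $M$ in which each good $g$ has $\ell_g(A)\in\{1,\dots,k\}$ users. A sole user $i$ obtains $v_i(g)$. A user of a shared good loses a fraction of this value, called the *cost*, and $C$ denotes the maximum cost in the instance. The utility $u_i(A)$ is the total that agent $i$ obtains. We consider two cost models.

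1. **Flat cost:** each user $i$ of a shared good $g$ obtains $(1-C)v_i(g)$. This is the least favourable model with maximum cost $C$.
2. **Equal-share cost:** each user $i$ of $g$ obtains $v_i(g)/\ell_g(A)$.

An *MMS allocation* satisfies $u_i(A)\ge \mathrm{MMS}_i$ for all $i$.

**Definition 1.** For $k\ge2$, the *critical cost* $C^*(k)$ is the supremum of all $C$ such that every instance with at least $k$ agents and maximum cost at most $C$ has a $k$-sharing MMS allocation.

The bag-filling guarantee of [16] says that $C^*(k)\ge1-1/(k-1)$. Appendix A gives a short proof and explains the restriction on the number of agents.

Under equal-share costs, the sharing maximin share is
$$\mathrm{SMMS}_i=\max_B\ \min_j\sum_{g\in B_j}\frac{v_i(g)}{\ell_g(B)},$$
where $B$ ranges over $k$-sharing allocations. An allocation is *$\alpha$-SMMS* if $u_i(A)\ge\alpha\cdot\mathrm{SMMS}_i$ for all $i$.

**Definition 2.** Let $\rho(n,k)$ be the largest $\alpha$ such that every equal-share instance with $n$ agents and sharing limit $k$ has an $\alpha$-SMMS allocation. Let $\rho(k)=\inf_n\rho(n,k)$.

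## 5 MMS under Flat Sharing Costs

**Theorem 1.** *There is a constant $\varepsilon>0$ such that, for every sufficiently large $k$, there is an instance with $n=k+1$ agents and at most $4n$ goods that has no $k$-sharing MMS allocation under any flat cost $C$ satisfying*
$$(1-C)\Big(k-\frac{\varepsilon}{\log k}\Big)\le1.$$

Together with the guarantee of [16], this locates the critical cost.

**Corollary 1.** *For every sufficiently large $k$,*
$$\frac{\varepsilon}{k^2\log k}\ \le\ \Big(1-\frac1k\Big)-C^*(k)\ \le\ \frac1{k(k-1)}.$$

We first build integer weights of size $O(\log n)$ that admit essentially two partitions into $n$ equal bundles. We then perturb them to obtain the valuations. Throughout this section $n=k+1$ is sufficiently large, and constants are not optimized.

### 5.1 The Goods and Their Weights

Set
$$b=\lfloor19n/80\rfloor,\qquad n_0=4b-2,\qquad p=n-n_0,\qquad L=\lceil\log b\rceil .$$
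Then $n_0\le0.95n$ and $0.05n\le p\le0.05n+6$. Take a rooted tree with $b$ leaves, all at depth $L-1$ or $L$, in which every internal node has two children. There are three families of goods.

- **Tree goods.** Each node has six goods, one for each *label* $(\kappa,r)\in\mathbb Z_2\times\mathbb Z_3$. We call $\kappa$ the *kind* of the good. Its *depth* is that of its node.
- **Fillers.** An internal node of depth $j$ has three fillers, each with *profile* $(j,j+1,j+1)$. A leaf of depth $j$ has one filler, with profile $(j,j,j)$. These are the *fillers of depth $j$*. One further *initial filler* has profile $(0,0,0)$.
- **Padding goods.** These are $y_1,\dots,y_p$ and $z_1,\dots,z_p$.

There are $3n_0$ tree goods and $n_0$ fillers, so $|M|\le4n$. A *triple* consists of three tree goods of one kind with distinct labels, not necessarily from the same node. A *pair* consists of one $y$-good and one $z$-good.

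The *signature* of a set $X\subseteq M$ consists of seven additive quantities:

- its *size* $s(X)$, to which tree goods contribute $1$, $y$-goods contribute $3$, and fillers and $z$-goods contribute $4$;
- $d_0(X)$, the total depth of its tree goods minus the sum of all profile entries of its fillers;
- $d_1(X),\dots,d_4(X)$, the four differences $\#(\kappa,r)-\#(\kappa,0)$ with $r\ne0$, where $\#$ counts the goods of $X$ with a given label;
- $d_5(X)$, its number of $y$-goods minus its number of $z$-goods.

Define the *weight* and the target weight by
$$w(X)=d_0(X)+L\Big(\sum_{r=1}^5 16^r d_r(X)+16^6s(X)\Big),\qquad W=7\cdot16^6L .$$
A set is *tight* if its weight is $W$.

**Lemma 1.** *Every good has positive integer weight. Moreover:*

*(a) A set of weight at most $W$ has at most seven goods.*

*(b) The tight sets are the pairs, and the sets consisting of a filler and a triple whose total depth equals the sum of the filler's profile.*

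*(c) For $0<e<W$, there are at most $0.95n$ pairwise disjoint sets of weight $e$.*

*Proof.* Each good satisfies $|w(g)-16^6L\,s(g)|\le(16^5+3)L$, so $w(g)\ge\frac{14}{15}16^6L\,s(g)>0$. A set of size at least eight therefore weighs more than $W$. This proves (a).

A set of size at most seven has $-3L\le d_0\le7L$ and $|d_r|\le7$ for $r\ge1$. Suppose two such sets have equal weight. Reducing modulo $16L$ shows that they have the same $d_0$. Successive reductions modulo $16$ show that the rest of their signatures agree. Thus a weight of at most $W$ determines the signature.

A set with $d_1=\dots=d_5=0$ is a disjoint union of triples, fillers and pairs, whose sizes are $3$, $4$ and $7$. A pair is tight, so a set is tight exactly when it has size seven and $d_0=\dots=d_5=0$. This proves (b).

The sets in (c) have a common signature. If $d_r\neq0$ for some $r\ge1$, they all meet one fixed class of goods: a label class, the $y$-goods, or the $z$-goods. Each class has at most $n_0$ members. Otherwise they are unions of triples and fillers, since a pair is too heavy. If their size is $3$ or $6$, each contains a triple. If it is $4$ or $7$, each contains a filler. In every case there are at most $n_0$ sets. ∎

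Call a partition of $M$ into tight sets *perfect*. For $\beta\in\mathbb Z_2$, define a perfect partition $\Pi_\beta$ as follows.

- The initial filler takes the root's three goods of kind $\beta$.
- The filler of a leaf of depth $j$ takes that leaf's three goods of kind $\beta+j+1$.
- At an internal node of depth $j$, the filler numbered $r\in\mathbb Z_3$ takes three goods of kind $\kappa=\beta+j+1$. They are $(\kappa,r)$ from the node, $(\kappa,r+1)$ from its first child, and $(\kappa,r+2)$ from its second child.
- The good $z_a$ is paired with $y_{a+\beta}$, with indices modulo $p$.

Every good is used exactly once and there are $n$ bundles, so $w(M)=nW$. The next lemma is our version of [9, Lemma 2.1].

**Lemma 2.** *Every perfect partition has a* state *$\beta\in\mathbb Z_2$ such that the triple accompanying each filler has the same depths and the same kind as in $\Pi_\beta$.*

*Proof.* Among three integers with a given sum, the sum of squares is minimized exactly when they differ by at most one. The depths in $\Pi_0$ attain this minimum for every filler. The sum of the squared depths of all tree goods does not depend on the partition. Hence every perfect partition attains the minimum for every filler, and the depths of each triple form the profile of its filler.

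Let $\beta$ be the kind taken by the initial filler. We show by induction that the goods of depth $j$ and kind $\beta+j$ all go to fillers of depth $j-1$, or to the initial filler if $j=0$. This is clear for $j=0$.

Suppose it holds for $j$. Each filler of depth $j$ takes a good of depth $j$, so its triple must have kind $\beta+j+1$. Together, these fillers take six goods of depth $j+1$ per internal node of depth $j$. That is three per node of depth $j+1$, which exhausts the goods of that depth and kind. The induction follows, and it determines the kind of every triple. ∎

### 5.2 The Valuations

Let $G=12000$ and $U=GW$. Agent $i$ has valuation $v_i=Gw+h_i$, where $h_i$ is an additive integer *perturbation*. We use two families of perturbations.

**Perturbations against perfect partitions.** Set $\gamma_j=1$ for $j\le L-3$, and
$$(\gamma_{L-2},\gamma_{L-1},\gamma_L)=(-9,-3,-1).$$
Let $f_\beta$ equal

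- $\gamma_j$ on tree goods of depth $j$ and kind $\beta+j+1$;
- $-\gamma_j$ on fillers of internal nodes of depth $j$;
- $-3\gamma_j$ on fillers of leaves of depth $j$;
- zero on all other goods.

Give each of $f_0,-f_0,f_1,-f_1$ to $\lceil0.23n\rceil$ agents.

**Perturbations against single bundles.** Call the fillers and $z$-goods *anchors*. Call the tree goods labelled $(0,0)$ or $(1,0)$ and the $y$-goods *markers*. Every tight set contains exactly one anchor and one marker.

Number the bundles of $\Pi_\beta$ with distinct strings of $\lceil\log n\rceil$ bits. For each bundle whose $a$-th bit is one, let $\varphi_{\beta,a}$ equal $1$ on its anchor and $-1$ on its marker. Let it be zero elsewhere. Give each function $\pm\varphi_{\beta,a}$ to five further agents.

This uses at most $0.92n+4+20\lceil\log n\rceil\le n$ agents. The others have $h_i=0$.

We have $|h_i(g)|\le9$ for all $i$ and $g$, so all values are positive integers. Each perturbation vanishes on every bundle of $\Pi_0$ or on every bundle of $\Pi_1$. Hence
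$$v_i(M)=nU\qquad\text{and}\qquad\mathrm{MMS}_i=U .$$

**Lemma 3.** *The valuations have the following properties.*

*(a) If $v_i(X)\le U$, then $w(X)\le W$.*

*(b) However the bundles of a perfect partition are assigned, one to each agent, some agent values her bundle above $U$ and some agent values hers below $U$.*

*(c) Every tight set is worth more than $U$ to at least five agents.*

*Proof.* (a) If $w(X)>W$, take a minimal subset of weight above $W$. By Lemma 1(a) it has at most eight goods, so it is worth at least $U+G-72>U$.

(b) Write the state of the partition as $\beta+1$. By Lemma 2, $f_\beta$ takes the following values on its bundles.

| Bundle | Value of $f_\beta$ |
|---|---|
| with the initial filler | $3\gamma_0>0$ |
| with the filler of a leaf of depth $j$ | $-3\gamma_j>0$ |
| with a filler of an internal node of depth $j$ | $2\gamma_{j+1}-\gamma_j$, positive unless $j=L-3$ |
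| a pair | $0$ |

The number of bundles with $f_\beta\le0$ is therefore
$$3\cdot2^{L-3}+p<3b/4+p<0.23n .$$
So some agent with perturbation $f_\beta$, and some agent with perturbation $-f_\beta$, receives a bundle on which $f_\beta>0$.

(c) Each anchor has different markers in $\Pi_0$ and $\Pi_1$. Thus, for some $\beta$, the anchor and the marker of a given tight set $X$ lie in different bundles of $\Pi_\beta$. The strings of these bundles differ in some bit $a$, so $\varphi_{\beta,a}(X)=\pm1$. The five agents with the matching sign value $X$ at $U+1$. ∎

### 5.3 Excluding All Sharing Allocations

*Proof of Theorem 1.* Let $\delta=1/(2U)$. Since $L\le\log k$, we have $\delta\ge\varepsilon/\log k$ for $\varepsilon=10^{-13}$. Suppose that $1-C\le1/(k-\delta)$ and that $A$ is an MMS allocation.

Let $E_i$ be the set of goods used only by agent $i$, and let $E=\bigcup_iE_i$. Since $k=n-1$, every shared good has a non-user. Charge each shared good to one of its non-users, and let $D_i$ be the set charged to $i$. The sets $D_i$ partition $M\setminus E$, and
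$$U\le u_i(A)\le v_i(E_i)+\frac{nU-v_i(E\cup D_i)}{k-\delta}.$$
Rearranging gives $v_i(E\cup D_i)\le U+\frac12+k\,v_i(E_i)$. By integrality,
$$v_i(E\cup D_i)\le U+k\,v_i(E_i)\qquad\text{for every }i. \tag{1}$$
Let $e=\min_iw(E_i)$. Since $w(M)=nW$, we have $0\le e\le W$.

**Case 1: $e=W$.** The sets $E_i$ form a perfect partition and nothing is shared. By Lemma 3(b), some agent receives less than $U$, a contradiction.

**Case 2: $0<e<W$.** Apply (1) to an agent with $w(E_i)=e$. As $|E_i|\le7$ and $|E|\le4n$,
$$Gw(E)-36n\le GW+k(Ge+63).$$
Consequently,
$$\sum_j\big(w(E_j)-e\big)\le w(E)-ke\le W+0.01n .$$
The summands are non-negative integers, so at least $0.99n-W$ of the disjoint sets $E_j$ have weight $e$. Since $W=O(\log n)$, this contradicts Lemma 1(c).

**Case 3: $e=0$.** The set $Z=\{i:E_i=\emptyset\}$ is non-empty. Define the integers
$$\sigma_i=W+k\,w(E_i)-w(E)-w(D_i).$$
They sum to zero, because $k=n-1$ and $\sum_iw(D_i)=nW-w(E)$.

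For $i\in Z$, inequality (1) and Lemma 3(a) give $w(E\cup D_i)\le W$, so $\sigma_i\ge0$. In particular $w(E)\le W$. Hence $|E|\le7$, and at most seven agents lie outside $Z$. For each of these agents, (1) gives
$$G\sigma_i\ge h_i(E\cup D_i)-k\,h_i(E_i)\ge-9\big(7+|D_i|+k|E_i|\big).$$
Summing over them yields
$$\sum_{i\in Z}\sigma_i=-\sum_{i\notin Z}\sigma_i\le\frac{9(49+4n+7k)}{G}\le0.01n .$$
Thus at least $0.99n-7$ of the disjoint sets $D_i$ have weight exactly $W-w(E)$. By Lemma 1(c), $w(E)$ is either $W$ or $0$.

If $w(E)=W$, then $|E|\le4$ by Lemma 1(b), so at most four agents lie outside $Z$. By Lemma 3(c), some $i\in Z$ has $v_i(E)>U$. This contradicts (1).

If $w(E)=0$, then $Z=N$ and every $\sigma_i$ is zero. The sets $D_i$ form a perfect partition, and (1) gives $v_i(D_i)\le U$ for all $i$. This contradicts Lemma 3(b). ∎

## 6 Impossibility of SMMS under Equal-Share Costs

Under equal-share costs, agents can disagree about how many users each good should have. We show that three goods suffice to turn this disagreement into a loss of $1/(n+1)$.

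**Theorem 2.** *Let $n\ge18$ and $5n/6+1\le k<n$. There is an equal-share instance with $n$ agents and three goods in which every $k$-sharing allocation gives some agent at most $n/(n+1)$ of her SMMS.*

*Proof.* Set
$$t=\max\{3,\,n-k+1\},\qquad a=n+2-2t,\qquad s=\frac an,\qquad r=\frac{t-1}{n}.$$
Then $n\ge6t$, $a\ge4t+2$ and $0<r,s<1$. There are three types of agents.

| Type | Number of agents | $g_1$ | $g_2$ | $g_3$ |
|---|---|---|---|---|
| I | $n-4t+2$ | $a$ | $t-1+r$ | $t-r$ |
| II | $2t-1$ | $a+s$ | $t$ | $t-1-s$ |
| III | $2t-1$ | $a+s$ | $t-1-s$ | $t$ |

Every agent has total value $n+1$, so her SMMS is at most $(n+1)/n$. Type I attains this value by sharing $g_2$ among $t-1$ agents and $\{g_1,g_3\}$ among the others. Types II and III attain it by sharing $g_1$ among $a$ agents and $\{g_2,g_3\}$ among the others. Each of these groups has at most $n-t+1\le k$ members. It therefore suffices to show that no allocation gives every agent utility greater than $1$.

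Suppose that one does, and let $\ell_j$ be the number of users of $g_j$. Every agent values $g_2$ and $g_3$ at most $t$ each, and at most $2t-1$ together. We use nothing else about type I's values for these two goods, and types II and III are mirror images. So we may assume $\ell_2\le\ell_3$.

Since $k<n$, some agent lacks $g_1$. Her utility exceeds $1$, and therefore
$$\frac t{\ell_2}+\frac{t-1}{\ell_3}>1. \tag{2}$$
In particular, $\ell_2\le2t-2$.

**Case 1: $\ell_1\le a$.** Let $X$ be the set of agents lacking $g_1$. Then $|X|=n-\ell_1\ge2t-2$, and each member of $X$ uses $g_2$ or $g_3$. If $\ell_1=a$, then at least $a-(4t-2)\ge4$ users of $g_1$ have type I. They obtain exactly $1$ from it, so they also use $g_2$ or $g_3$.

Whether or not $\ell_1=a$, it follows that $\ell_2+\ell_3\ge2t-1$, so $\ell_3\ge t$. Thus $g_3$ alone satisfies nobody, and all members of $X$ use $g_2$. Since $\ell_2\le2t-2$, the users of $g_2$ are exactly the members of $X$, with $\ell_2=2t-2$ and $\ell_1=a$.

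Now $\ell_2\ge t$, so $g_2$ alone satisfies nobody either. Hence $g_3$ is used by all of $X$ and by the four type I agents above, and $\ell_3\ge2t+2$. As $t\ge3$, the left side of (2) is at most
$$\frac t{2t-2}+\frac{t-1}{2t+2}=1+\frac1{2t-2}-\frac1{t+1}\le1,$$
a contradiction.

**Case 2: $\ell_1\ge a+1$.** Here $g_1$ alone satisfies nobody, so everyone uses $g_2$ or $g_3$. Consequently,
$$\ell_3\ge n-\ell_2\ge a>4t. \tag{3}$$
Thus $g_3$ alone satisfies nobody, and every agent lacking $g_2$ uses both $g_1$ and $g_3$. Since $\ell_2\le2t-2$, one such agent has type II. Therefore
$$\frac{a+s}{\ell_1}+\frac{t-1-s}{\ell_3}>1. \tag{4}$$
The two numerators sum to $n+1-t$, so $\min\{\ell_1,\ell_3\}\le n-t$. This minimum is also at least $n-\ell_2$, whence $\ell_2\ge t$.

No single good now satisfies anyone, so $\ell_1+\ell_2+\ell_3\ge2n$. This improves the bound on $\ell_2$ to
$$\ell_2\ge2n-(n-1)-(n-t)=t+1. \tag{5}$$
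Multiply (2) by $\ell_2$ and (4) by $\ell_1$, and add. Using $0<s<1$, we obtain
$$(\ell_1+\ell_2)\Big(1-\frac{t-1}{\ell_3}\Big)<a+t+1=n+3-t .$$
Put $d=n-\ell_3$. Since $\ell_1+\ell_2\ge\ell_3+2d$, the left side is at least
$$n+1-t+d\Big(1-\frac{2(t-1)}{\ell_3}\Big)\ge n+1-t+\frac d2,$$
where we used (3). Hence $d\le3$. As $n-k\le d$, this forces $t\le4$. But then (2) and (5) give $\ell_3<t^2-1<4t$, contradicting (3). ∎

## 7 Approximate SMMS under Equal-Share Costs

We now match Theorem 2. In place of the SMMS, the algorithm uses the quantity
$$\tau_i=\max\Big\{\tau\ge0:\ \sum_{g\in M}\min\{v_i(g),k\tau\}\ge n\tau\Big\}.$$
For $k=1$ this is the truncated proportional share [2]. The sum is piecewise linear in $\tau$ with at most $|M|$ breakpoints, so $\tau_i$ can be computed in polynomial time.

**Lemma 4.** *Under equal-share costs, $\mathrm{SMMS}_i\le\tau_i$.*

*Proof.* Let $B$ attain $\mu=\mathrm{SMMS}_i$. Every bundle satisfies
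$$\sum_{g\in B_j}\min\{v_i(g)/\ell_g(B),\,\mu\}\ge\mu .$$
Summing over $j$ gives $\sum_g\min\{v_i(g),\ell_g(B)\mu\}\ge n\mu$. The claim follows because $\ell_g(B)\le k$. ∎

**Algorithm 1 (Group Bag-Filling, with parameter $\lambda\ge1$).**

1. Set $N'=\{i:\tau_i>0\}$ and $M'=M$. If $N'$ is empty, return any allocation. For $i\in N'$, define the additive valuation $x_i(g)=\lambda\min\{v_i(g)/\tau_i,\,k\}$.
2. For a set $B$ of goods, let $\ell(B)$ denote the largest $\ell\in\{0,\dots,k\}$ such that at least $\ell$ agents in the current set $N'$ have $x_i(B)\ge\ell$. Let $q=\lceil k/2\rceil$.
3. While $|N'|>k$:
   - If some $g\in M'$ has $\ell(\{g\})\ge q$, set $B=\{g\}$. Otherwise, add goods of $M'$ one at a time to an empty bag $B$ until $\ell(B)\ge q$.
   - Share $B$ among the $\ell(B)$ agents of $N'$ with the largest $x_i(B)$. Remove these agents from $N'$ and remove $B$ from $M'$.
4. Share $M'$ among all agents of $N'$.

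**Lemma 5.** *Suppose that a bag $B$ is shared among $\ell$ agents in Step 3 and that agent $i$ remains. Then either $x_i(B)<\ell+1$, or $\ell=k$ and $x_i(B)\le\lambda k$.*

*Proof.* If $\ell<k$, the first alternative follows from the maximality of $\ell$. If $\ell=k$ and $B$ is a single good, the second follows from the definition of $x_i$.

Otherwise $\ell=k$ and $B=B'\cup\{g\}$, where $\ell(B')<q$ and $\ell(\{g\})<q$. At most $q-1$ agents $j$ have $x_j(B')\ge q$, and at most $q-1$ have $x_j(g)\ge q$. So at most $2q-2<k$ agents have $x_j(B)\ge2q$, and all of them are served. Hence $x_i(B)<2q\le k+1$. ∎

**Theorem 3.** *Under equal-share costs, a $\frac{k}{k+2}$-SMMS allocation can be computed in polynomial time for all $n$ and $k$. If $n\le\lceil3k/2\rceil$, so can an $\frac n{n+1}$-SMMS allocation.*

*Proof.* Initially $x_i(M)\ge\lambda n$ for every $i\in N'$. An agent who obtains utility at least $1$ with respect to $x_i$ has true utility at least $\tau_i/\lambda\ge\mathrm{SMMS}_i/\lambda$. This covers every agent served in Step 3. Agents with $\tau_i=0$ need nothing.

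For the first claim, take $\lambda=1+1/q$, so that $1/\lambda\ge k/(k+2)$. We maintain the invariant
$$x_i(M')\ge\lambda|N'|\qquad\text{for all }i\in N'.$$
While $|N'|>k$, the invariant gives $\ell(M')=k\ge q$, so a bag is found. The bag serves $\ell\ge q$ agents, and hence $\ell+1\le\lambda\ell$. By Lemma 5, each remaining agent loses at most $\lambda\ell$, which preserves the invariant. In Step 4, between $1$ and $k$ agents remain, and each obtains $x_i(M')/|N'|\ge1$.

For the second claim, take $\lambda=1+1/n$, so that $x_i(M)\ge n+1$. If Step 3 is skipped, every agent of $N'$ obtains at least $1$. Otherwise $k<n$, and a first bag is found as before. It serves $\ell\ge q$ agents, after which at most $n-q\le k$ remain. Since $\lambda k\le k+1$, Lemma 5 shows that each remaining agent loses at most $\ell+1$. She therefore has $x_i(M')\ge n-\ell\ge|N'|$, and obtains at least $1$ in Step 4. ∎

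Combining Theorems 2 and 3, and taking $n=k+1$ for the upper bound on $\rho(k)$, gives the following.

**Corollary 2.** *If $n\ge18$ and $5n/6+1\le k<n$, then $\rho(n,k)=\frac n{n+1}$. For every $k\ge17$,*
$$1-\frac2{k+2}\ \le\ \rho(k)\ \le\ 1-\frac1{k+2}.$$

## 8 Conclusion

The two guarantees of [16] leave very different room for improvement. Among conditions for exact MMS that depend only on $k$ and the maximum cost, theirs asks for the right surplus up to a logarithmic factor. Their equal-share SMMS guarantee, in contrast, improves from $1/(2k)$ to $1-\Theta(1/k)$, and no further.

Two gaps remain. We do not know whether $k-1$ can be replaced by $k-o(1)$ for all $n\ge k$. We also do not know the leading constant in $1-\rho(k)$. By Theorem 3, any instance with a loss above $1/(k+2)$ must have more than $\lceil3k/2\rceil$ agents, since for $n\le k$ sharing every good among all agents gives exact SMMS.

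## Appendix A: The Known Bound on the Critical Cost

For completeness, we prove the guarantee of [16] in the form used in Corollary 1. The argument is the rounding method of [5].

**Proposition 1.** *If $n\ge k\ge2$ and $(1-C)(k-1)\ge1$, then a $k$-sharing MMS allocation exists.*

*Proof.* Cap agent $i$'s value for each good at $\mathrm{MMS}_i$. Her total value remains at least $n\cdot\mathrm{MMS}_i$.

Consider the agent–good matrix with all entries $k/n\le1$. Its single entries and the prefixes of its rows, each row sorted by decreasing value, form a laminar family. Its columns form another. Constraints given by two laminar families are totally unimodular [5, 6]. Hence there is a $0/1$ matrix in which every good has exactly $k$ users, and every agent receives at least $\lfloor jk/n\rfloor$ of her $j$ best goods, for every $j$.

By summation by parts, agent $i$'s bundle has capped value at least $k/n$ times her total, minus her largest value for one good. This is at least $(k-1)\mathrm{MMS}_i$. Her utility is therefore at least $(1-C)(k-1)\mathrm{MMS}_i\ge\mathrm{MMS}_i$. ∎

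Some restriction on $n$ is needed. In the three-agent example of [10], each agent has total value $120$ and maximin share $40$, and in every disjoint allocation someone receives at most $39$. A flat cost with $1-C<1/120$ thus precludes exact MMS there, however large $k$ is.
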